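# Computational Complexity of the Linear Convergence Rates of First Order Methods for the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal gradient method (PGM), proximal alternating linearized minimization (PALM) and the randomized block coordinate proximal gradient method (R-BCPGM) converge linearly on the LASSO. We ask whether their rates can be calculated efficiently from rational data of binary length $\ell$. Consider any of the three methods with a constant stepsize, scalar blocks and the origin as starting point. We prove that the number of iterations needed to reach a given accuracy (its median, for the R-BCPGM) is PSPACE-hard to approximate within a factor $2^{\ell^\alpha}$, for every $\alpha<1$. This holds even if the design matrix has linearly independent unit columns. When the solution is not unique, it is PSPACE-complete to decide whether a given coordinate of the limit of the PGM is zero or exceeds a given, possibly exponentially small, threshold. Yet for stepsizes at most $1/(2L)$, where $L$ is the Lipschitz constant of the gradient, that limit can be found to relative accuracy $\varepsilon$ in time polynomial in $\ell$ and $1/\varepsilon$. We also treat the modulus of metric subregularity on the initial level set. With $n$ variables, it is NP-hard to distinguish a modulus $O(n^4)$ from one of at least $2^{n^\alpha}$. If the solution is unique, an upper bound within a factor $16n$ is computable in polynomial time.

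**Keywords** Linear convergence · Metric subregularity · Hoffman constant · Proximal gradient method · Coordinate descent · LASSO · PSPACE-completeness

**Mathematics Subject Classification** 90C25 · 90C60 · 49J53 · 68Q17

## 1 Introduction

The standard example of a structured nonsmooth convex problem is the LASSO,

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\|x\|_1,\qquad f(x):=\tfrac12\|Ax-b\|^2. \tag{1}$$

We write $\mathcal X$ for its solution set, $F^*$ for its optimal value and $L:=\|A\|^2$. The following conventions are in force throughout.

**Assumption 1** *The data $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$ and $\lambda>0$ are rational and encoded in binary. The origin is not a solution. Unless stated otherwise, all methods start at $x^0=0$.*

Let $\operatorname{soft}(t;a):=\operatorname{sign}(t)\max\{|t|-a,0\}$. The methods we study are instances of one scheme, determined by a *schedule* of stepsizes $\gamma_i^k\ge0$.

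**Algorithm 1** For $k=0,1,2,\dots$ and $i=1,\dots,n$, set

$$x_i^{k+1}=\operatorname{soft}\big(x_i^k-\gamma_i^k\nabla_if(x^k);\ \gamma_i^k\lambda\big). \tag{2}$$

The PGM takes $\gamma_i^k=\gamma$ for all $i$. PALM with scalar blocks takes $\gamma_i^k=\gamma$ for one index, chosen cyclically, and $\gamma_i^k=0$ for the others. The R-BCPGM draws that index independently and uniformly. For unit columns and $\gamma=1$, the last two are exact cyclic and randomized coordinate descent.

Since the work of Luo and Tseng [19], linear convergence without strong convexity has been explained by error bounds. For $\mathcal U\subseteq\mathbb R^n$ put

$$\kappa(\mathcal U):=\sup_{x\in\mathcal U\setminus\mathcal X}\frac{\operatorname{dist}(x,\mathcal X)}{\operatorname{dist}(0,\partial F(x))}.$$

The modulus of metric subregularity at $\bar x\in\mathcal X$, denoted by $\kappa_{\rm loc}(\bar x)$, is the infimum of $\kappa(\mathcal U)$ over neighborhoods of $\bar x$. Its bounded counterpart is $\kappa_0:=\kappa(\mathcal V)$, where $\mathcal V:=\{x\mid F(x)\le F(0)\}$. Clearly $\kappa_{\rm loc}(\bar x)\le\kappa_0$.

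Ye, Yuan, Zeng and Zhang [33] derived the linear convergence of all three methods from these two properties. They bounded the modulus by Hoffman constants, so that convergence rates can be calculated from the data; see also [4]. In [33, Remark 4] they identified sharp estimation as the remaining difficulty. Algorithms and bounds for Hoffman constants appear in [23, 25], and Chaudhry, Monod and Yano [6, 7] recently developed constants restricted to active sets and to the trajectory. Under nondegeneracy, local rates and identification times are studied in [18, 21, 29]. These works leave open whether any efficiently computable estimate can always be close to the true modulus, or to the true speed of the method.

Some lower bounds are known for related quantities. The Hoffman constant of a matrix is a worst case over all right-hand sides, and it is tied to condition numbers that are NP-hard to approximate [24, 31]; see also [32] for the complexity of error bounds of linear inequalities. This does not decide the question for a given LASSO, whose modulus can be much smaller.

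Predicting the course of an algorithm is known to be hard for the simplex method [1, 9, 12] and for online gradient descent with changing losses [5]. The same is true for local search and for symmetric Hopfield networks [22, 27], whose energies are nonconvex. The PGM on (1) seems a poor candidate for such a result. It decreases a single convex function, and its iteration map is nonexpansive, so it never amplifies a difference between two states.

We show that it nevertheless performs arbitrary polynomial-space computations. Our contributions are the following.

- **Iteration counts and rates.** For each of the three methods, the iteration count is PSPACE-hard to approximate within a nearly exponential factor, even for linearly independent unit columns (Theorem 2). For the PGM and PALM, so is $1/(1-\rho)$, where $\rho$ is the asymptotic linear rate. A single family of instances works for every schedule in $[0,1]$ that neglects no coordinate for too long (Theorem 1).
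- **The limit of the PGM.** Computing it to polynomially many bits is PSPACE-complete (Theorem 3), although *some* solution of (1) can be found exactly in polynomial time. For $\gamma\le1/(2L)$, inverse polynomial relative accuracy is achievable in polynomial time (Theorem 4).
- **The modulus.** It is NP-hard to distinguish a polynomial modulus from a nearly exponential one, even for small integer data (Theorem 5). For a unique solution, $\kappa_0$ can be bounded within a factor $16n$ in polynomial time, without Hoffman constants (Theorem 6).

**Table 1** Summary of results. Here $\ell$ is the input length and $\alpha\in(0,1)$ is arbitrary.

| Quantity | Unique solution | General LASSO |
|---|---|---|
| Modulus $\kappa_0$ | factor $16n$ in polynomial time | NP-hard within $2^{n^\alpha}$ |
| Iteration count from the origin | PSPACE-hard within $2^{\ell^\alpha}$ | PSPACE-hard within $2^{\ell^\alpha}$ |
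| Limit of the PGM, to polynomially many bits | polynomial time [17] | PSPACE-complete |

Two earlier ideas enter the main construction. Kawamura [16] showed that a layered difference equation with very little feedback can evaluate quantified Boolean formulas, and applied this to Lipschitz differential equations. Geometrically decreasing weights, which make a symmetric interaction nearly one-directional, are used in [12, 27]. We combine these ideas within a convex quadratic problem. The memory is stored along nearly flat directions, and the circuit tolerates asynchronous updates.

## 2 Preliminaries

We write $[t]_+:=\max\{t,0\}$ and $\Delta(x):=F(x)-F^*$, and $\mathbf 1$ is the vector of ones. The length $\ell$ includes the stepsize and the accuracy when these are part of the input. The symbol $\operatorname{poly}$ denotes a fixed polynomial, which may change between occurrences.

### 2.1 Complexity Background

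Approximating $t>0$ within a factor $R$ means returning a number in $[t/R,Rt]$. We use four known facts.

- Deciding the truth of a closed quantified Boolean formula is PSPACE-complete [28].
- Deciding whether a graph has a cut with more than $c$ edges is NP-complete [14].
- Rational convex quadratic programs, and hence (1), can be solved exactly in polynomial time [17].
- The distance to a nonempty rational polyhedron is at most a constant times the largest constraint violation [15]. The logarithm of the constant is polynomially bounded in the length of the system [26, Chapter 10].

### 2.2 Modulus, Growth and Convergence Rate

Let $\bar x\in\mathcal X$ and $\zeta:=A^T(b-A\bar x)$. The optimality condition $\zeta\in\lambda\partial\|\bar x\|_1$ gives

$$\Delta(x)=\tfrac12\|A(x-\bar x)\|^2+\sum_i\big(\lambda|x_i|-\zeta_ix_i\big), \tag{3}$$

where every summand is nonnegative. Define $\omega:=\sup_{x\in\mathcal V\setminus\mathcal X}\operatorname{dist}^2(x,\mathcal X)/\Delta(x)$. The next proposition is standard, cf. [4, 10], and we include the proof to fix the constants.

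**Proposition 1** *We have $\kappa_0\le\omega\le4\kappa_0$ and $\omega\le2^{\operatorname{poly}(\ell)}$. For $0<\gamma\le1/L$, the PGM converges to some $x^\infty\in\mathcal X$, and*

$$\|x^k-x^\infty\|\le2(1+2\gamma/\omega)^{-k/2}\operatorname{dist}(0,\mathcal X). \tag{4}$$

*Proof* Convexity gives $\Delta(x)\le\operatorname{dist}(0,\partial F(x))\operatorname{dist}(x,\mathcal X)$, so $\kappa_0\le\omega$. Conversely, let $x\in\mathcal V\setminus\mathcal X$, $t:=\operatorname{dist}(x,\mathcal X)$ and $a:=2\Delta(x)/t$. A minimizer $x'$ of $F+a\|\cdot-x\|$ satisfies $x'\in\mathcal V$, $\|x'-x\|\le t/2$ and $\operatorname{dist}(0,\partial F(x'))\le a$. Hence $t/2\le\kappa_0a$, which gives $\omega\le4\kappa_0$.

Take $\bar x$ of polynomial length. By (3), $\mathcal X$ is described by $Ax=A\bar x$ and $(\pm\lambda-\zeta_i)x_i\le0$. The violation of this system at $x$ is at most $\sqrt{2\Delta(x)}+\Delta(x)$. Hoffman's bound therefore gives $\omega\le2^{\operatorname{poly}(\ell)}$.

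Finally, the iterates stay in $\mathcal V$, and $2\gamma\Delta(x^{k+1})\le\|x^k-\bar x\|^2-\|x^{k+1}-\bar x\|^2$ for all $\bar x\in\mathcal X$ [2, Chapter 10]. Thus $\operatorname{dist}^2(x^k,\mathcal X)$ is divided by at least $1+2\gamma/\omega$ at each step. Also $\|x^j-x^k\|\le2\operatorname{dist}(x^k,\mathcal X)$ for $j\ge k$, and (4) follows. □

**Proposition 2** *Consider the PGM with rational $0<\gamma\le1/L$. Given $k$ in binary and a rational $\varepsilon\in(0,1)$, both $x^k$ and $x^\infty$ can be computed to accuracy $\varepsilon$ in polynomial space.*

*Proof* The iteration map is nonexpansive. It therefore suffices to round each iterate with error at most $\varepsilon/(2k)$, which needs polynomially many bits. By (4), some explicit $k\le2^{\operatorname{poly}(\ell)}$ satisfies $\|x^k-x^\infty\|\le\varepsilon/2$. □

## 3 A Network That Evaluates Quantified Formulas

This section builds a nearly feedforward dynamical system that decides a quantified formula. Section 4 realizes it as Algorithm 1. All stepsizes in this section lie in $[0,1]$.

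### 3.1 Networks and Fair Schedules

**Definition 1** A schedule is *$B$-fair up to time $K$* if $\sum_{j=k}^{k+B-1}\gamma_i^j\ge1$ for every $i$ and every $k\ge0$ with $k+B\le K$.

Over such a window, $\prod_j(1-\gamma_i^j)\le1/2$. Consequently, if real numbers satisfy $t_{j+1}\le(1-\gamma_i^j)t_j+\gamma_i^ja$ for $k_0\le j<k$, where $k\le K$, then

$$t_k\le a+2^{-\lfloor(k-k_0)/B\rfloor}[t_{k_0}-a]_+. \tag{5}$$

**Definition 2** A *network* consists of units $i$ with biases $c_i$ and weights $w_{ij}$, $j\ne i$. We display it as $y_i\leftarrow c_i+\sum_jw_{ij}y_j$. The units are grouped into blocks, numbered $1,2,\dots$, and $h(i)$ is the number of the block containing $i$. A block is either a single unit, called a *gate*, or a pair. We require $w_{ij}=0$ if $h(j)>h(i)$, and $w_{ij}=w_{ji}$ if $h(j)=h(i)$.

A *$\nu$-run* is a sequence with $y^0=0$ and

$$y_i^{k+1}=\big[(1-\gamma_i^k)y_i^k+\gamma_i^ka_i^k\big]_+,\qquad a_i^k=c_i+\sum_jw_{ij}y_j^k+e_i^k,\qquad|e_i^k|\le\nu. \tag{6}$$

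We call $a_i^k$ the *target* of unit $i$.

### 3.2 Construction

Let $\Phi=\mathsf Q_dX_d\cdots\mathsf Q_1X_1\,\varphi(X_1,\dots,X_d)$ be a formula of length $r\ge5$, with $d\ge1$. Identify an integer $s=\sum_{j=1}^ds_j2^{j-1}$, where $s_j\in\{0,1\}$, with the assignment $X_j=s_j$.

For $s\equiv-1\pmod{2^j}$, let $v_j(s)$ be the truth value of $\mathsf Q_jX_j\cdots\mathsf Q_1X_1\varphi$ when $X_i=s_i$ for $i>j$. Let $\circ_j$ denote "and" if $\mathsf Q_j=\forall$, and "or" otherwise. Then

$$v_0(s)=\varphi(s),\qquad v_j(s)=v_{j-1}(s-2^{j-1})\circ_jv_{j-1}(s), \tag{7}$$

and the value of $\Phi$ is $v_d(s^*)$, where $s^*:=2^d-1$.

The network scans $s=0,\dots,s^*$ and keeps one memory cell per quantifier for the first operand in (7). It depends on two parameters $\delta,\nu\in(0,1)$. We list its blocks in order.

**The clock.** This is the pair

$$\tau\leftarrow\delta+(1-\delta)\tau',\qquad\tau'\leftarrow\delta+(1-\delta)\tau.$$

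We abbreviate the affine expression $2^{d+1}\tau-1$ by $\theta$.

**Timing gates.** These depend only on $\tau$ and on earlier timing gates. Their *exact values* at a given $\tau$ are obtained by evaluating $y_i=[c_i+\sum_jw_{ij}y_j]_+$ in order. We include the gate $H\leftarrow16(\theta-s^*)-1$. For $j=1,\dots,d$ we also include gates whose exact values, for $\tau\in[0,2]$, are

$$\beta_j=\Big[4\operatorname{dist}\big(\theta,\tfrac{2^{j-1}-1}2+2^j\mathbb Z\big)-2^j\Big]_+,\qquad G_j=\Big[16\operatorname{dist}\big(\theta,2^{j-1}-1+2^j\mathbb Z\big)-1\Big]_+.$$

Each distance needs $O(d)$ auxiliary gates, by the familiar folding construction. Indeed, for $p=2^j$ and $0\le a<p$, start from $t=\theta-a+2p\in[0,2^{d+2}p]$. Apply $t\mapsto t-2[t-g]_+$ for $g=2^{d+1}p,2^dp,\dots,p/2$. Each fold uses one gate and preserves $\operatorname{dist}(t,p\mathbb Z)$. The result lies in $[0,p/2]$, so it equals $\operatorname{dist}(\theta,a+p\mathbb Z)$.

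If $|\theta-s|\le1/4$, the exact value of $\beta_j$ is $0$ when $s_j=0$ and at least $1$ when $s_j=1$.

**Logic and memory.** Let $\operatorname{NOR}(y,y')$ denote a gate with input $2-4y-4y'$, where $y=y'$ is allowed. A NOR circuit computes $V_0=\varphi(\beta_1,\dots,\beta_d)$ and its negation $\overline V_0$. Then, for $j=1,\dots,d$ in turn, we add

1. the gates $S_j=\operatorname{NOR}(G_j,\overline V_{j-1})$ and $R_j=\operatorname{NOR}(G_j,V_{j-1})$;
2. the pair $u_j\leftarrow1-(1-\nu)u_j'-2R_j$, $\ u_j'\leftarrow1-(1-\nu)u_j-2S_j$, called a *latch*;
3. NOR gates computing $V_j=u_j\circ_jV_{j-1}$ and its negation $\overline V_j$.

**The output.** The last gate is

$$z\leftarrow16(\theta-s^*)+2-2^{d+7}(\overline V_d+H).$$

The network has $n_0\le\operatorname{poly}(r)$ units. Its weights and biases are bounded in absolute value by an integer $W\le2^{O(r)}$. Neither $n_0$ nor $W$ depends on $\delta$ or $\nu$, so we may now set

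$$\begin{gathered}B:=2^r,\qquad Y:=2(3n_0W)^{n_0},\qquad\xi:=\frac1{4Y},\qquad D:=B\Big\lceil\log_2\frac{2Y}\xi\Big\rceil,\\ \delta:=\frac{\xi}{2^{d+3}n_0D},\qquad\nu:=\frac{\delta^2}B,\qquad K:=\frac{8B}\delta.\end{gathered} \tag{8}$$

These numbers have length $\operatorname{poly}(r)$, and $\nu\le\delta\le\xi<10^{-3}$.

### 3.3 Correctness

Fix a $\nu$-run whose schedule is $B$-fair up to time $K$.

**Lemma 1** *(i) The clock and latch units stay in $[0,2]$. All units and all targets are at most $Y$. The bounds on $y^k$ use (6) only before time $k$.*

*(ii) Let $k_0+D\le k\le K$. Suppose that the target of a unit $y$ lies in $[\underline a,\overline a]$ at the times $k_0,\dots,k-1$, where infinite endpoints are allowed. Then $[\underline a]_+-\xi\le y^k\le[\overline a]_++\xi$. If $\overline a\le-\xi$, then $y^k=0$.*

*Proof* (i) We show by induction on time that the pairs are bounded by $2$ and the $i$th gate by $Y_i:=2(3n_0W)^i$. Given these bounds, a clock target is at most $\delta+2(1-\delta)+\nu\le2$, and a latch target is at most $1+\nu$. The target of the $i$th gate is at most $W+n_0WY_{i-1}+1\le Y_i$.

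(ii) The two inequalities follow from (5), applied to $y$ and to $-y$. A unit at zero with a negative target stays at zero. So if $\overline a\le-\xi$ and $y^k>0$, the positive part in (6) was never active on this interval. Then (5) gives $y^k\le-\xi+2^{-D/B}(Y+\xi)\le0$, a contradiction. □

**Lemma 2** *For all $j\ge k\ge0$,*

$$|\tau^{k+1}-\tau^k|\le4\delta,\qquad\tau^j\ge\min\{0.9,\ \tau^k-2\delta\}.$$

*Moreover, $\tau^k\ge0.9$ for all $k\ge K$.*

*Proof* The clock targets are nonnegative, so the positive part is inactive. We first show that $|\tau-\tau'|\le2\delta$ is preserved. The new difference is affine in the two stepsizes, so it suffices to consider stepsizes in $\{0,1\}$. If exactly one equals $1$, the new difference has absolute value at most $\delta+\nu$. If both do, it has absolute value at most $2\delta(1-\delta)+2\nu\le2\delta$. This proves the invariance, and it follows that $|\tau^{k+1}-\tau^k|\le2\delta+\delta+\nu\le4\delta$.

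Put $g_k:=\max\{0,\,1-\delta-\tau^k,\,1-\delta-\tau'^k\}$. Since $\nu\le\delta^2$, each clock target $a$ at time $k$ satisfies $1-\delta-a\le(1-\delta)g_k$. Hence $g_k$ is nonincreasing for any schedule, which gives the second inequality. By (5), $g_{k+B}\le(1-\delta/2)g_k$ when $k+B\le K$. Thus $g_K\le e^{-4}$, which gives the last assertion. □

**Lemma 3** *For $n_0D\le k\le K$, every timing gate is within $1/8$ of its exact value at $\tau^k$.*

*Proof* On $[k-n_0D,k]$ the clock stays within $\xi$ of $\tau^k$. We claim that on $[k-n_0D+iD,k]$ the $i$th timing gate is within $(3n_0W)^i\xi$ of its exact value at $\tau^k$. If this holds for the earlier gates, its target is wrong by at most $n_0W(3n_0W)^{i-1}\xi+\nu$. Lemma 1(ii) adds at most $\xi$, which proves the claim. Finally, $(3n_0W)^{n_0}\xi=1/8$. □

**Proposition 3** *We have $z^k=0$ for all $k\ge K$. If $\Phi$ is false, then $z^k=0$ for all $k\ge0$. If $\Phi$ is true, there is $k_*\in[2D,K]$ such that $\tau^k\le0.6$ for $k\le k_*$, and $z^k\ge7/8$ for $k_*-2D\le k\le k_*$.*

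*Proof* **Step 1: time intervals.** For $t\in[-1/2,2^d]$, let $k(t)$ be the first time at which $\theta\ge t$. By Lemma 2 and (8), $\theta$ moves by at most $\xi/(n_0D)$ per step, and $n_0D\le k(t)\le K$. Moreover,

$$\theta^k\le t+\xi\ \ \text{for }k\le k(t),\qquad\theta^k\ge t-\xi\ \ \text{for all }k\ge k(t). \tag{9}$$

In particular, $k(t+\frac1{32})-k(t)\ge4n_0D$. We write

$$\mathcal I_s(a,a'):=\big[k(s+\tfrac a{32}),\ k(s+\tfrac{a'}{32})\big].$$

Call a unit *high* if it is at least $7/8$, and *low* if it is at most $1/8$. It then *carries* the value 1 or 0, respectively.

By Lemma 1, a NOR gate is high once both inputs have been low for $D$ steps. It is exactly zero once, for $D$ steps, some input has been high at each step. Thus a NOR circuit whose inputs carry fixed values is correct after $n_0D$ steps. By Lemma 3 and (9), $\beta_j$ carries $s_j$ on $\mathcal I_s(-7,7)$.

**Step 2: evaluation of the formula.** We prove by induction on $j$ that, for every $0\le s\le s^*$ with $s\equiv-1\pmod{2^j}$:

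(a) if $j\ge1$, then $u_j$ carries $v_{j-1}(s-2^{j-1})$ on $\mathcal I_s(-7,7)$;

(b) $V_j$ and $\overline V_j$ carry $v_j(s)$ and its negation on $\mathcal I_s(-6,7)$.

The gates in (b) are outputs of a NOR circuit with inputs $\beta_1,\dots,\beta_d,u_1,\dots,u_j$. So (b) follows from (7) and from (a) for the indices up to $j$.

For (a), put $s':=s-2^{j-1}$ and suppose that $v_{j-1}(s')=1$. By induction, $V_{j-1}$ is high on $\mathcal I_{s'}(-6,7)$. From time $k(s'+\frac5{32})$ to time $k(s+\frac7{32})$, the distance from $\theta$ to $s'+2^j\mathbb Z$ is at least $1/8$, so $G_j$ is high. These two intervals overlap. Therefore

$$R_j=0\quad\text{from time }k(s'-\tfrac5{32})\text{ to time }k(s+\tfrac7{32}). \tag{10}$$

On $\mathcal I_{s'}(-1,1)$, both $G_j$ and $\overline V_{j-1}$ are low. After $D$ steps of this interval, $S_j$ is high. After $2D$ steps, $u_j'=0$. After $3D$ steps, $u_j\ge1-\nu-\xi$.

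While (10) holds, the target of $u_j$ is at least $1-u_j'-\nu$. The target of $u_j'$ is at most $1-u_j+3\nu$, whatever the value of $S_j\ge0$. So $\max\{1-u_j,u_j'\}$ grows by at most $3\nu$ per step. Until time $k(s+\frac7{32})$ it is thus at most

$$\nu+\xi+3\nu K=\nu+\xi+24\delta<1/8.$$

Hence $u_j$ is high and $u_j'$ is low on $\mathcal I_s(-7,7)$. The case $v_{j-1}(s')=0$ follows by exchanging $(u_j,S_j,V_{j-1})$ with $(u_j',R_j,\overline V_{j-1})$.

**Step 3: the output.** By (9), $H=0$ up to time $k_*:=k(s^*+\frac1{32})$. From time $k(s^*+\frac5{32})$ on, the target of $H$ is at least $1$. So $H$ is high at time $k(s^*+\frac6{32})$, and it stays high forever, with or without fairness.

Since $16(\theta-s^*)+2\le2^{d+6}$, the target of $z$ is at most $-1$ whenever $H$ or $\overline V_d$ is high. Hence $z=0$ from time $k(s^*+\frac7{32})\le K$ on. By (9), the target of $z$ is also negative up to time $k(s^*-\frac5{32})$.

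If $\Phi$ is false, $\overline V_d$ is high on $\mathcal I_{s^*}(-6,7)$. The target of $z$ is then always negative, and $z\equiv0$.

If $\Phi$ is true, then $\overline V_d=H=0$ on $\mathcal I_{s^*}(-1,1)$. There the target of $z$ is at least $1$, so $z$ is high on $\mathcal I_{s^*}(0,1)$. The bound $\tau^k\le0.6$ for $k\le k_*$ follows from (9). □

## 4 Complexity of Iteration Counts, Rates and Limits

### 4.1 From Networks to the LASSO

Given a network and $\eta\in(0,1)$, define a symmetric matrix $Q$ and a vector $\hat c$ by

$$Q_{ii}=1,\qquad Q_{ij}=Q_{ji}=-\eta^{h(i)-h(j)}w_{ij}\quad(j\ne i,\ h(j)\le h(i)),\qquad\hat c_i=\eta^{h(i)}c_i. \tag{11}$$

**Lemma 4** *Suppose that $Q$ and $\hat c$ are rational and $Q$ is positive definite. One can compute in polynomial time rational $A,b$ with $A^TA=Q$ and $\nabla f(x)=Qx-\hat c-\mathbf 1$.*

*Take $\lambda=1$ and write $x_i=\eta^{h(i)}y_i$. If $x^k\ge0$ and $\|Qx^k-\hat c\|_\infty\le2$, then step (2) is the update in (6) with*

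$$e_i^k=\sum_{j:\,h(j)>h(i)}\eta^{2(h(j)-h(i))}w_{ji}y_j^k. \tag{12}$$

*Proof* Gaussian elimination gives $Q=\sum_{i=1}^n(p_i/q_i)U_iU_i^T$, with rational vectors $U_i$ and positive integers $p_i,q_i$. Subtracting the largest square from a positive integer $t$ leaves at most $2\sqrt t$. Repeating this writes $p_iq_i=\sum_lt_{il}^2$, where the number of terms is logarithmic in the length of $p_iq_i$. Let $A$ have the rows $(t_{il}/q_i)U_i^T$, and let $b:=AQ^{-1}(\hat c+\mathbf 1)$.

With $\gamma=\gamma_i^k$, the first argument of soft in (2) is $x_i^k+\gamma(\hat c-Qx^k)_i+\gamma\ge-\gamma$. Hence $x_i^{k+1}=[x_i^k+\gamma(\hat c-Qx^k)_i]_+$. Division by $\eta^{h(i)}$ gives the claim. □

The symmetry of $Q$ thus costs only a feedback of order $\eta^2$, which Section 3 treats as an error.

### 4.2 Iteration Counts and Linear Rates

**Theorem 1** *Given a quantified formula $\Phi$ of length $r\ge5$ and an integer $N\ge2$, one can compute in time $\operatorname{poly}(r,N)$ an instance of (1) and a rational $\varepsilon_0\in[2^{-N\operatorname{poly}(r)},1]$ with the following properties.*

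*The instance has $\lambda=1$, $L<2$ and length at most $\operatorname{poly}(r)N\log N$. Its $n\le\operatorname{poly}(r)$ columns are linearly independent unit vectors. Let $\bar x$ be its solution, and let $B,\nu,K$ be as in (8). For every schedule in $[0,1]$ that is $B$-fair up to a time $K'\ge K$, Algorithm 1 satisfies:*

*(i) if $\Phi$ is false, then $\|x^k-\bar x\|_\infty\le(1-\nu/4)^{\lfloor k/B\rfloor}$ for all $k\le K'$;*

*(ii) if $\Phi$ is true, then $\|x^k-\bar x\|_\infty\ge\varepsilon_0(1-2^{-N})^k$ for all $k\ge0$.*

Note that $B$ and $\nu$ do not depend on $N$.

*Proof* Put $\mu:=2^{-N}\nu$ and $\eta:=\mu/(100n_0WY)$. Append to the network of Section 3 the pair

$$p\leftarrow(1-\mu)p'+\mu z,\qquad p'\leftarrow(1-\mu)p+\mu z,$$

so that $n=n_0+2$. Since $nW\eta\le\mu/2$, the matrix (11) satisfies

$$\sum_{j\ne i}|Q_{ij}|\le\begin{cases}1-\mu/2&\text{if }i\text{ is }p\text{ or }p',\\1-\nu/2&\text{otherwise.}\end{cases} \tag{13}$$

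Its eigenvalues therefore lie in $(0,2)$, and Lemma 4 yields the instance. All entries have $N\operatorname{poly}(r)$ bits, and there are $\operatorname{poly}(r)\log N$ rows.

If $0\le y^k\le Y\mathbf 1$, then $\|Qx^k-\hat c\|_\infty\le\eta(2Y+W)<1$, and (12) gives $|e_i^k|\le\eta^2nWY\le\nu$. The last pair has no error term, so it remains in $[0,Y]$. By induction and Lemma 1(i), these bounds hold for all $k$. The first $n_0$ units thus form a $\nu$-run, and Proposition 3 applies.

Next we use the classical maximum norm argument for diagonally dominant systems [3]. The solution $\bar x$ is fixed by (2), and soft is nonexpansive in its first argument. With $E_k:=\|x^k-\bar x\|_\infty$, this gives

$$|x_i^{k+1}-\bar x_i|\le(1-\gamma_i^k)|x_i^k-\bar x_i|+\gamma_i^k\sum_{j\ne i}|Q_{ij}|E_k. \tag{14}$$

So $E_k$ is nonincreasing. By (5), it contracts by the factor $1-\mu/4$ over each fair window. A schedule that is fair forever therefore converges to $\bar x$. Applying Proposition 3 to one such schedule shows that, in scaled coordinates, $\bar\tau\ge0.9$ and $\bar z=0$. Consequently $\bar p=\bar p'=0$. Also $E_0\le\eta Y\le1$.

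If $\Phi$ is false, then $z\equiv0$, and so $p\equiv p'\equiv0$. Only the second case of (13) then matters in (14). The contraction factor improves to $1-\nu/4$, which proves (i).

Let $\Phi$ be true. For $k\le k_*$ the clock gives $E_k\ge0.3\eta$. During the $2D$ steps before $k_*$, the targets of $p$ and $p'$ are at least $7\mu/8$. By (5), $\min\{p,p'\}\ge\mu/2$ at time $k_*$. Each later step multiplies this minimum by at least $1-\mu$. Since $\mu\le2^{-N}$, (ii) holds with $\varepsilon_0:=\eta^n\mu/2$. □

Define the iteration count and the asymptotic linear rate by

$$T(\varepsilon):=\min\{k\ge1\mid\operatorname{dist}(x^k,\mathcal X)\le\varepsilon\},\qquad\rho:=\limsup_{k\to\infty}\operatorname{dist}(x^k,\mathcal X)^{1/k}.$$

**Theorem 2 (Hardness of calculating the convergence rate)** *Fix $\alpha\in(0,1)$. Fix either the PGM with a rational stepsize $\gamma\in(0,1/2]$, or PALM or the R-BCPGM with scalar blocks and a rational stepsize $\gamma\in(0,1]$. Consider instances of (1) with $\lambda=1$, $L<2$ and linearly independent unit columns.*

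*(i) Given the instance and a rational $\varepsilon>0$, it is PSPACE-hard to approximate $T(\varepsilon)$ within a factor $2^{\ell^\alpha}$. For the R-BCPGM this refers to a median of $T(\varepsilon)$.*

*(ii) For the PGM and PALM, it is PSPACE-hard to approximate $1/(1-\rho)$ within a factor $2^{\ell^\alpha}$.*

*(iii) For the PGM, given also $k$ in binary, it is PSPACE-complete to distinguish $\operatorname{dist}(x^k,\mathcal X)\le\varepsilon$ from $\operatorname{dist}(x^k,\mathcal X)\ge2\varepsilon$.*

*Proof* We may assume that $r$ is large. Apply Theorem 1 with $N=r^a$, where the integer $a$ is chosen below. Put

$$\varepsilon:=\varepsilon_0/4,\qquad K_1:=\frac{4B}\nu\Big\lceil\log_2\frac{2n}\varepsilon\Big\rceil,\qquad K_2:=2^{N-1},\qquad K':=\max\{K,K_1\}.$$

Since $B=2^r\ge n\lceil1/\gamma\rceil$, the schedules of the PGM and PALM are $B$-fair forever. For the R-BCPGM, let $B':=\lfloor B/\lceil1/\gamma\rceil\rfloor$. Fairness up to time $K'$ can fail only if some index is missed during $B'$ consecutive steps. This has probability at most $nK'e^{-B'/n}$, which is below $2^{-r}$ because $\log K'$ is polynomial in $r$.

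For a fair schedule, Theorem 1 gives

$$\begin{aligned}\Phi\text{ false}&\ \Longrightarrow\ \operatorname{dist}(x^{K_1},\mathcal X)\le\varepsilon/2,\\ \Phi\text{ true}&\ \Longrightarrow\ \operatorname{dist}(x^k,\mathcal X)\ge2\varepsilon\ \text{ for all }k\le K_2.\end{aligned} \tag{15}$$

Here $K_1\le N2^{\operatorname{poly}(r)}$ and $\ell\le\operatorname{poly}(r)N\log N$, with polynomials independent of $a$. For a large enough constant $a$, we get $K_2/K_1\ge2^{N/2}$ and $\ell^\alpha\le N/8$. An approximation within $2^{\ell^\alpha}$ then decides $\Phi$, which proves (i).

Theorem 1 also gives $1/(1-\rho)\le4B/\nu\le K_1$ if $\Phi$ is false, and $1/(1-\rho)\ge2^N$ if it is true. This proves (ii).

Hardness in (iii) is (15) with $k=K_1$. Membership follows from Proposition 2, because the squared distance to $\mathcal X$ is the value of a convex quadratic program. □

**Remark 1** Parts (i) and (iii) persist under strict complementarity. Replace $\hat c$ by $\hat c+(t,t^2,\dots,t^n)$ with small $t>0$. By (13), $x^k$ moves by at most $kt$ and $\bar x$ by at most $2t/\mu$ in the maximum norm. We still have $\|Q\bar x-\hat c\|_\infty<2$, so $\bar x\ge0$.

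If $\bar x$ has support $J$, degeneracy then means $\hat c_i=Q_{iJ}Q_{JJ}^{-1}\hat c_J$ for some $i\notin J$. For each $(i,J)$ this is a nontrivial polynomial equation in $t$, whose coefficients have $N\operatorname{poly}(r)$ bits. A suitable $t=2^{-N\operatorname{poly}(r)}$ lies below all positive roots of these equations and changes the distances in (15) by at most $\varepsilon/4$. The reduction then works with accuracy $3\varepsilon/4$.

**Remark 2** Side information does not remove the difficulty. Suppose that every instance had an upper bound on $T(\varepsilon)$, tight within $2^{\ell^\alpha}$, that could be verified in polynomial time from a certificate of polynomial length. The certificate might contain the solution, multipliers and a list of active sets. By (15), false formulas would then have short certificates, and NP would equal PSPACE.

### 4.3 The Solution Selected by the PGM

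When $\mathcal X$ is not a singleton, the method determines which variables enter the model.

**Theorem 3** *Given an instance of (1), a rational stepsize $0<\gamma\le1/(2L)$, an index $i$ and a rational $\varepsilon>0$, it is PSPACE-complete to distinguish $x_i^\infty=0$ from $x_i^\infty\ge\varepsilon$, where $x^\infty$ is the limit of the PGM. Hardness holds with $\lambda=1$ and $\gamma=1/6$.*

*Proof* Membership follows from Proposition 2. For hardness, let $f_0$ be the loss that Lemma 4 associates with the network of Section 3 and $\eta:=\nu/(100n_0WY)$. As in (13), its Hessian has eigenvalues in $(0,2)$. Put $h:=h(z)+1$, add three variables $P_1,P_2,P_3$, and let

$$f:=f_0+\tfrac18\big(P_1+P_2+P_3-3\eta^h-4\big)^2+\tfrac18\big(P_1-P_2-8\eta x_z\big)^2.$$

This adds to $A$ two orthogonal rational rows of squared norm at most $3/4$. So $L<3$, and $\gamma=1/6$ is admissible.

Write $P_i=\eta^hp_i$. As in Lemma 4, the new variables follow the update in (6) without error, with

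$$p_1\leftarrow\tfrac12(3+8z-p_3),\qquad p_2\leftarrow\tfrac12(3-8z-p_3),\qquad p_3\leftarrow3-p_1-p_2.$$

Their stepsizes are $\frac1{12},\frac1{12},\frac1{24}$, which are $B$-fair.

We check the bounds by induction on $k$. We have $p_1\le5Y$ and $p_2,p_3\le3$, so $\|\nabla f+\mathbf 1\|_\infty<1$ and soft acts as a positive part. The error of $z$ gains the term $2\eta^2(p_1-p_2-8z)$. All errors are thus at most $\eta^2Y(n_0W+18)\le\nu$, and Proposition 3 applies.

If $\Phi$ is false, then $z\equiv0$ and $p_1^k=p_2^k=p_3^k=1-(7/8)^k$. Hence $P_3^\infty=\eta^h$.

If $\Phi$ is true, the target of $p_1$ is at least $7/2$ on $[k_*-2D,k_*]$. The argument of Lemma 1(ii) gives $p_1\ge7/2-\xi$ on $[k_*-D,k_*]$, and then $p_3=0$ at time $k_*$. The conditions $p_3=0$ and $p_1+p_2\ge3$ are preserved from then on. Indeed, under them the target of $p_3$ is nonpositive, and the next value of $p_1+p_2$ is at least $\frac{11}{12}(p_1+p_2)+\frac14\ge3$. Hence $P_3^\infty=0$.

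Taking $\varepsilon:=\eta^h$ completes the reduction. □

The small threshold in Theorem 3 cannot be avoided. At moderate accuracy, exponentially many iterations can be compressed into polynomially many quadratic programs. The proof of the next result is given in the Appendix.

**Theorem 4** *For rational $0<\gamma\le1/(2L)$ and $\varepsilon\in(0,1)$, a point within $\varepsilon\operatorname{dist}(0,\mathcal X)$ of the limit of the PGM can be computed in time $\operatorname{poly}(\ell,1/\varepsilon)$.*

## 5 Complexity of the Modulus of Metric Subregularity

The modulus concerns all starting points in a region, so Section 4 does not determine its complexity. We distinguish two scenarios.

### 5.1 Scenario 1: The Solution Set Is Arbitrary

The reduction below encodes the containment of a cube in the projection of a polyhedron. Hardness of containment problems of this kind goes back to Freund and Orlin [13].

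**Theorem 5** *Fix $\alpha\in(0,1)$. Consider instances of (1) with $\lambda=1$, $m\le n$ and integer data bounded by $n$ in absolute value, given together with a solution $\bar x$. It is NP-hard to distinguish*

$$\text{(a)}\ \ \kappa_0\le1156\,n^4\qquad\text{from}\qquad\text{(b)}\ \ \kappa_{\rm loc}(\bar x)\ge2^{n^\alpha}.$$

*Proof* Take a graph on $\{1,\dots,d\}$ with $q\ge1$ arbitrarily oriented edges, and integers $0\le c<q$ and $N\ge1$. The variables are $t_{i,l}$ for $0\le i\le d$ and $0\le l\le N$; $t_i'$ for $1\le i\le d$; $u_e,u_e'$ for each edge $e$; and two more variables $\sigma,x_*$. The rows of $A$ are the linear forms

$$\begin{aligned}&t_{i,0}+t_i'-t_{0,0}&&(1\le i\le d),\\&2t_{i,l}-t_{i,l-1}&&(0\le i\le d,\ 1\le l\le N),\\&u_e-u_e'-t_{i,N}+t_{j,N}&&(e=ij),\\&\sigma+\textstyle\sum_e(u_e+u_e')-c\,t_{0,N},\end{aligned} \tag{16}$$

followed by the row $\mathbf 1^T$. Let $\mathbf e$ be the last unit vector of $\mathbb R^m$, and let $b:=2\mathbf e$. Then

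$$F(x)=\tfrac32+\tfrac12\|Ax-\mathbf e\|^2+2\|[-x]_+\|_1.$$

The unit vector $\bar x$ of the variable $x_*$ satisfies $A\bar x=\mathbf e$. Hence $\mathcal X=\{x\ge0\mid Ax=\mathbf e\}$ and $\Delta(0)=1/2$.

**Case 1: every cut has at most $c$ edges.** Let $x\ge0$ and $\varrho:=\|Ax-\mathbf e\|_\infty$. We move $x$ into $\mathcal X$ in three steps.

First put $\hat t_{i,0}:=\min\{t_{i,0},t_{0,0}\}$, $\hat t_i':=t_{0,0}-\hat t_{i,0}$ and $\hat t_{i,l}:=2^{-l}\hat t_{i,0}$. By induction on $l$, each of these variables changes by at most $\varrho$. For $e=ij$, the number $g_e:=\hat t_{i,N}-\hat t_{j,N}$ therefore satisfies $|u_e-u_e'-g_e|\le3\varrho$.

Second, a convex function on a cube attains its maximum at a vertex. So the assumption on cuts gives

$$\hat S:=c\,\hat t_{0,N}-\sum_e|g_e|\ge0.$$

Let $m_e:=\min\{u_e,u_e'\}$ and $S:=\sigma+2\sum_em_e$. The last form in (16) gives $|S-\hat S|\le(1+c+3q)\varrho\le4q\varrho$. Multiply $\sigma$ and all $m_e$ by $\hat S/S$ to obtain $\hat\sigma$ and $\hat m_e$. If $S=0$, take $\hat\sigma=\hat S$ and $\hat m_e=0$. Put $\hat u_e:=\hat m_e+[g_e]_+$ and $\hat u_e':=\hat m_e+[-g_e]_+$, and keep $x_*$. All forms (16) vanish at the resulting point $\hat x\ge0$, and $\|\hat x-x\|_1\le(n+7q)\varrho\le5n\varrho$.

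Third, divide $\hat x$ by $\mathbf 1^T\hat x$, or replace it by $\bar x$ if it is zero. This moves it by $|\mathbf 1^T\hat x-1|\le6n\varrho$ in the one norm. We conclude that

$$\operatorname{dist}(x,\mathcal X)\le11n\|Ax-\mathbf e\|_\infty\qquad\text{for all }x\ge0.$$

Now let $x\in\mathcal V$. Then $\|x-[x]_+\|_1\le\sqrt{\Delta(x)}$ and $\|A[x]_+-\mathbf e\|_\infty\le3n\sqrt{\Delta(x)}$. Thus $\operatorname{dist}(x,\mathcal X)\le34n^2\sqrt{\Delta(x)}$, and Proposition 1 gives (a).

**Case 2: some cut has more than $c$ edges.** Define a direction $v$ as follows. Let $t_{0,0}=1$, and let $(t_{i,0})_{i\ge1}$ be the indicator of one side of the cut. Put $t_i'=1-t_{i,0}$ and $t_{i,l}=2^{-l}t_{i,0}$. Let $u_e,u_e'$ be the positive and negative parts of $t_{i,N}-t_{j,N}$. Let $\sigma=0$, and choose $x_*$ so that $\mathbf 1^Tv=0$.

The only nonzero entry of $Av$ belongs to the last form in (16), and it is at most $q2^{-N}$. That row has norm at most $2q$. For small $h>0$, the point $x:=\bar x+hv$ is nonnegative, so $\nabla f(x)+\mathbf 1=hA^TAv$ belongs to $\partial F(x)$. Therefore

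$$\operatorname{dist}(0,\partial F(x))\le2q^22^{-N}h.$$

The function $\sum_{e=ij}|t_{i,0}-t_{j,0}|-c\,t_{0,0}$ is $3q$-Lipschitz. It is nonpositive on $\mathcal X$ by (16), and at least $h$ at $x$. Hence $\operatorname{dist}(x,\mathcal X)\ge h/(3q)$, and $\kappa_{\rm loc}(\bar x)\ge2^N/(6q^3)$.

Since $n=O(dN+q)$, taking $N$ to be a sufficiently large fixed power of $d+q$ gives (b). □

**Remark 3** The gap is visible in the PGM itself. Take $\gamma=n^{-4}\le1/L$. In case (a), estimate (4) gives relative accuracy $\varepsilon$ after $\operatorname{poly}(n)\log(2/\varepsilon)$ iterations. In Case 2, start at $x^0=\bar x+hv$. By nonexpansiveness, no step is longer than $\gamma\operatorname{dist}(0,\partial F(x^0))$. Halving the distance to $\mathcal X$ then takes at least $2^{n^\alpha}/(2\gamma)$ iterations, however close $x^0$ is to $\bar x$.

### 5.2 Scenario 2: The Solution Is Unique

Uniqueness holds, for example, when the columns of $A$ are in general position [30]. The next result requires neither strong convexity nor strict complementarity.

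**Theorem 6** *If (1) has a unique solution, one can compute in polynomial time a rational $\hat\kappa$ with $\kappa_0\le\hat\kappa\le16n\kappa_0$.*

*Proof* Compute the solution $\bar x\ne0$. Let $t_0$ be the smallest nonzero $|\bar x_i|$, and put $t_j:=2^jt_0$. For $t>0$ define

$$\psi(t):=\min\{\Delta(x)\mid\|x-\bar x\|_\infty\ge t\}>0.$$

This is the smallest of the values of $2n$ convex quadratic programs.

Let $J:=\{j\ge0\mid\psi(t_j)\le\Delta(0)\}$. Testing $x=0$ shows that $0\in J$. Every $j\in J$ satisfies $t_j\le2F(0)/\lambda$, so only polynomially many indices need to be examined. We can therefore compute

$$\hat\omega:=\max_{j\in J}\frac{t_j^2}{\psi(t_j)}$$

in polynomial time. The corresponding minimizers lie in $\mathcal V$, so $\hat\omega\le\omega$.

Conversely, let $x\in\mathcal V\setminus\{\bar x\}$ and $t:=\|x-\bar x\|_\infty$. If $t_j\le t<2t_j$ for some $j\ge0$, then $j\in J$ and $t^2/\Delta(x)\le4\hat\omega$.

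If $t<t_0$, put $h:=t_0/t>1$. On the cube of radius $t_0$ around $\bar x$, the sum in (3) is nonnegative and positively homogeneous in $x-\bar x$. Hence

$$\psi(t_0)\le\Delta(\bar x+h(x-\bar x))\le h^2\Delta(x),$$

and $t^2/\Delta(x)\le\hat\omega$.

Since $\|x-\bar x\|^2\le nt^2$, we obtain $\omega\le4n\hat\omega$. By Proposition 1, $\hat\kappa:=4n\hat\omega$ has the required property. □

## 6 Conclusion

Calculating a linear convergence rate for the LASSO can mean two things, and their complexities differ.

- A rate that holds uniformly on the initial level set is supplied by the modulus. For a unique solution, the modulus can be estimated efficiently within a factor linear in the dimension. In general, no efficient estimate is within $2^{n^\alpha}$ of it unless P = NP. We do not know how far the factor $16n$ can be reduced.
- The speed of the run that is actually performed is PSPACE-hard to estimate. This is so even on instances with a unique solution, where Theorem 6 estimates the modulus.

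The lower bounds extend to every model that contains the LASSO, such as the group LASSO, the fused LASSO and OSCAR. They are worst-case statements. The instances of Section 4 are exponentially ill conditioned, and their entries and accuracies have polynomially many bits. Some ill conditioning is necessary, since the PGM can simply be run when $\kappa_0/\gamma$ is polynomially bounded. Whether Theorem 2 holds for small integer data, as Theorem 5 does, remains open.

## Appendix

*Proof of Theorem 4* Put $M:=I-\gamma A^TA$, so that $\frac12I\preceq M\preceq I$. Let $\Psi:=\gamma\Delta$ and $R:=\operatorname{dist}(0,\mathcal X)$. For $h>0$ define

$$\mathcal P_h(x):=\operatorname*{argmin}_y\big\{h\Psi(y)+\tfrac12\|y-x\|_M^2\big\}.$$

The optimality condition shows that $\mathcal P_1$ is the PGM map, as in [8]. We compare its iterates with a sequence that takes growing steps, using the error estimation technique of Nochetto, Savaré and Verdi [20].

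Let $k_0:=\lceil8/\varepsilon^2\rceil$, $X_0:=0$ and $t_0:=0$. For $j\ge1$ set $X_j:=\mathcal P_{h_j}(X_{j-1})$ and $t_j:=t_{j-1}+h_j$, where

$$h_j:=1\ \ (j\le k_0),\qquad h_j:=\lfloor t_{j-1}/k_0\rfloor\ \ (j>k_0).$$

Let $X(t)$ be the piecewise linear interpolant with $X(t_j)=X_j$, and put $\Psi_j:=\Psi(X_j)$. On $(t_{j-1},t_j)$, the vector $-X'$ is a subgradient of $\Psi$ at $X_j$ for the inner product of $M$. Also $\langle X',X(t)-X_j\rangle_M\le0$. By convexity, for every $y$,

$$\langle X',X(t)-y\rangle_M\le\Psi(y)-\Psi(X(t))+\frac{t_j-t}{h_j}(\Psi_{j-1}-\Psi_j). \tag{17}$$

The values $\Psi_j$ are nonincreasing, and $2h_j\Psi_j\le\|X_{j-1}-\bar x\|_M^2-\|X_j-\bar x\|_M^2$ for $\bar x\in\mathcal X$. Summation by parts gives

$$\sum_{j>k_0}h_j(\Psi_{j-1}-\Psi_j)\le\frac1{k_0}\sum_{j\ge1}t_{j-1}(\Psi_{j-1}-\Psi_j)\le\frac1{k_0}\sum_{j\ge1}h_j\Psi_j\le\frac{R^2}{2k_0}. \tag{18}$$

The only property of the steps used here is $h_j\le t_{j-1}/k_0$ for $j>k_0$. So (17) and (18) also hold for the interpolant $Z(t)$ of the PGM iterates, whose steps all equal $1$.

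The two curves agree up to $t=k_0$. Take $y=Z(t)$ in the inequality for $X$ and $y=X(t)$ in the inequality for $Z$. Adding and integrating from $k_0$ gives $\|X(t)-Z(t)\|_M^2\le R^2/k_0$. Since each $t_j$ is an integer,

$$\|X_j-x^{t_j}\|\le R\sqrt{2/k_0}\le\varepsilon R/2.$$

For $j>k_0$ we have $t_j\ge(1+\frac1{2k_0})t_{j-1}$. By Proposition 1, $\|x^{t_j}-x^\infty\|\le\varepsilon R/2$ for an explicit $j\le\operatorname{poly}(\ell,1/\varepsilon)$. We return this $X_j$.

Each step is a strictly convex quadratic program. Given the signs of its solution, that solution is an affine function of $X_{j-1}$ whose coefficients have polynomial length. A composition of polynomially many such maps has polynomial length, so the total running time is $\operatorname{poly}(\ell,1/\varepsilon)$. □
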